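# A Simpler Separator-Based Matching Algorithm with Applications to δ-Disc Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\delta$-disc graph of two $n$-point sets $A,B\subset\mathbb R^2$ joins $a\in A$ to $b\in B$ when $\|a-b\|\le\delta$. Lahn, Raghvendra and Ye (NeurIPS 2021) proved that a maximum cardinality matching in this graph can be found in $\tilde O(n^{4/3}k^{1/3})$ time, where $k$ is the largest number of input points in a disc of radius $\delta$. Their proof imports the analysis of an earlier primal-dual algorithm, whose hardest step shows that certain edges visited by a depth-first search can be discarded.

In this paper, we prove the same deterministic bound with an algorithm that does not need this step. It consists of a seven-line search that calls itself at separator vertices and maintains one inequality on vertex labels. The same search handles the preprocessing and the final augmentations. The proof is self-contained, and it also gives the two bounds of Lahn, Raghvendra and Ye for bipartite graphs with a given separator.

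## 1 Introduction

Several distances between point sets, including the bottleneck distance, are computed by matching points that lie close together. Let $A$ and $B$ be sets of $n\ge2$ points each in the plane, and let $\delta>0$. The *$\delta$-disc graph* $G_\delta$ has an edge between $a\in A$ and $b\in B$ exactly when $\|a-b\|\le\delta$. The *$\delta$-density* $k$ is the largest number of points of $A\cup B$ in a disc of radius $\delta$.

The main theorem of Lahn, Raghvendra and Ye [14, Theorem 3] says that a maximum matching of $G_\delta$ can be computed in $\tilde O(n^{4/3}k^{1/3})$ time, where $\tilde O$ hides polylogarithmic factors. We give a simpler proof of this theorem. Geometric running times refer to the real RAM with floors and square roots.

**Computing $\delta$-disc graph matching:** Efrat, Itai and Katz [8] obtained $\tilde O(n^{3/2})$ time by combining the Hopcroft–Karp (HK) algorithm [11] with a geometric data structure. Lahn and Raghvendra [13] improved on HK for graphs that a small separator cuts into small pieces. Their LR algorithm gives weight 1 to separator edges and weight 0 to all others. The proof in [14] describes a variant of LR, argues that the two are equivalent, and invokes the analysis of [13]. It then adapts both stages of the variant to nearest neighbor structures and takes the separator from a shifted grid.

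The difficulty in this approach comes from cycles of weight zero. A depth-first search may retreat from an edge that a later augmenting path still needs. LR therefore keeps the visited edges in pieces met by the augmenting path and deletes the other visited edges. Proving this safe requires an analysis of admissible cycles and of the order in which edges are visited (Lemmas 2 and 7–9 in the arXiv version of [13]).

There are also randomized algorithms based on heavier tools. Bonnet, Cabello and Mulzer [3] treat low density with fast matrix multiplication. Cabello, Cheng, Cheong and Knauer [5] obtain $O(n^{4/3+\varepsilon})$ time at every density from the almost-linear maximum flow algorithm [7]. The near-linear flow algorithm in a recent preprint of Wice [19] would give $\tilde O(nk)$ expected time on the explicit graph. These routes give better bounds in many cases, but the work is done by the algebraic or flow machinery. Our aim is a short, complete proof.

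This paper contributes the following:

- We give a recursive search in which each call explores a single piece. A call that fails is paid for by the labels it raises, and the calls that succeed are counted by a harmonic sum.
- We run this search with three choices of separator: all of $A$, the given separator, and the empty set. This yields both general running times of [14] (Theorems 1 and 2).
- We deduce the main theorem for all point sets, all $\delta$ and all $k$ (Theorem 3), together with its consequences for random points (Theorems 4 and 5).

Theorems are numbered as in [14]. We reach their time bounds with a different algorithm, and we use no lemma of [13] or [14].

**Sources of the ideas:** The 0/1 weights, the bound on the number of missing matching edges, and the harmonic sum come from [13], which builds on [11]. The shifted grid and its side length come from [14]. Labels that bound distances from below are due to Goldberg and Tarjan [10], and Ahuja and Orlin [2] use them to guide augmenting paths; see also the ranks in [4]. Goldberg and Rao [9] use 0/1 lengths, and Shekhovtsov and Hlaváč [17] use labels that count only crossings between regions. Raising the labels of a whole tree is the dual step of the Hungarian method [12]. To our knowledge, the new ingredients are the recursion at separator vertices, its accounting, and the use of one routine three times.

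## 2 Matching algorithms

Section 2.1 introduces the labels, Section 2.2 describes the algorithm, and Section 2.3 analyzes it. Throughout, $G(A\cup B,E)$ is an arbitrary bipartite graph with $m$ edges and at most $n$ vertices on each side.

### 2.1 Preliminaries

For a matching $M$, write $A_F$ and $B_F$ for the sets of *free* (unmatched) vertices in $A$ and $B$. The *gap* of $M$ is $|M^*|-|M|$, where $M^*$ is a maximum matching. If the gap is $g$, then $M$ has $g$ vertex-disjoint augmenting paths. Indeed, the components of $M\oplus M^*$ are alternating paths and cycles. Only those that are augmenting paths for $M$ have more edges in $M^*$ than in $M$, and each has exactly one more.

**Residual graph:** The directed graph $G_M$ has an arc $(b,a)$ for *every* edge $ab\in E$, and an arc $(a,b)$ for every $ab\in M$, where $a\in A$ and $b\in B$. Thus a vertex of $A$ has at most one outgoing arc, and a vertex of $B_F$ has no incoming arc. The augmenting paths are exactly the simple directed paths from $B_F$ to $A_F$. (Such a path cannot use $(b,a)$ with $ab\in M$, because its next arc would return to $b$.)

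**Separator and labels:** Fix any set $S\subseteq A$, called the *separator*. The connected components of $G-S$ are the *pieces*. Put $w(v)=1$ if $v\in S$, and $w(v)=0$ otherwise. Nonnegative integer labels $\ell(v)$ on the vertices are *valid* if they vanish on $A_F$ and

$$\ell(u)\le \ell(x)+w(x)\qquad\text{for every arc }(u,x)\text{ of }G_M. \tag{1}$$

An arc is *tight* if (1) holds for it with equality.

### 2.2 A recursive search

The following procedure grows a tree $T$ rooted at $v$. Each call has its own tree, while the labels are global. The procedure does not change $M$.

```
Search(v)
1  T ← {v}
2  while T contains no vertex of A_F:
3      if no tight arc leaves T: add 1 to every label in T and return failure
4      choose a tight arc (u,x) with u ∈ T and x ∉ T
5      if x ∉ S: add x to T as a child of u
6      else if Search(x) returns a path Q: return the tree path from v to u, then Q
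7  return the tree path from v to the vertex of A_F in T
```

If the recursive call in line 6 fails, the loop simply continues. The *level* of a call is the value of $\ell(v)$ when the call starts.

**Phases:** The routine $\mathrm{Improve}(S,L)$ takes the current matching, sets all labels to 0, and executes $L\ge1$ phases with separator $S$. A phase calls $\mathrm{Search}(b)$ once for each $b\in B_F$. Whenever one of these calls returns a path, $M$ is augmented along it immediately.

**The algorithm:** We are given a separator $S$ of size $\omega$ and a bound $r\ge1$ on the number of vertices in each of its pieces. Starting from $M=\emptyset$, run

$$\mathrm{Improve}(A,\lceil\sqrt r\,\rceil),\qquad \mathrm{Improve}(S,\lfloor\sqrt\omega\rfloor+1),\qquad \mathrm{Improve}(\emptyset,1). \tag{2}$$

**Differences with the algorithms of [13, 14]:**

1. There is no shortest-path stage, and no admissible graph is built.
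2. There are no affected pieces and no rule for deleting edges. Labels rise only on a set that no tight arc leaves, which is safe by (1).
3. The choice in line 4 is arbitrary, so no property of depth-first order is needed.
4. HK is not needed as a subroutine.

### 2.3 Analysis

**Lemma 1.** *A call $\mathrm{Search}(v)$ of level $h$, started with valid labels, terminates and keeps the labels valid. It raises only labels whose current value is at most $h$. The vertices of its tree have label $h$, and keep it unless the call fails. If the call succeeds, it returns a simple path of tight arcs from $v$ to $A_F$.*

*Proof.* We use induction on $h$. A tight arc $(u,x)$ with $\ell(u)=h$ has $\ell(x)=h-w(x)$. So vertices join $T$ with label $h$, and recursive calls have level $h-1$; there are none if $h=0$. By induction, these calls terminate, preserve validity, and leave the labels in $T$ unchanged. An iteration that does not end the call either enlarges $T$ or raises $\ell(x)$ from $h-1$ to $h$. Hence the call terminates.

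When line 3 raises the labels, $T$ avoids $A_F$ and every arc leaving $T$ has slack at least 1 in (1). No other arc loses slack, so the labels stay valid.

Tree arcs remain tight in a successful call. If the call returns in line 6, then by induction $Q$ is simple and tight and $\ell(x)$ is still $h-1$, so $(u,x)$ is tight as well. Labels do not increase along tight arcs. Therefore all labels on $Q$ are below $h$, and $Q$ is disjoint from $T$. ∎

Now consider one run of $\mathrm{Improve}(S,L)$. Let $g_0$ be the initial gap and $g_j$ the gap after phase $j$.

**Lemma 2.** *The labels are valid throughout the run. After phase $j\ge1$, all labels are at most $j$, those on $B_F$ equal $j$, and $g_j\le |S|/j$.*

*Proof.* Zero labels are valid, and searches preserve validity. An augmentation shrinks $A_F$, and each arc it creates is the reverse $(a,b)$ of a tight arc $(b,a)$. Then $\ell(a)\le\ell(b)$, so (1) holds for the new arc.

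A vertex $b\in B_F$ has no incoming arc, so it belongs only to the trees of its own calls. In each phase it therefore either becomes matched or has its label raised exactly once. It follows that all calls in phase $j$ have level at most $j-1$, and no label exceeds $j$.

After phase $j$, summing (1) along any augmenting path shows that the path contains at least $j$ vertices of $S$. There are $g_j$ disjoint augmenting paths, so $jg_j\le|S|$. ∎

**Lemma 3.** *During the run:*

1. *each vertex belongs to the trees of at most $L$ failed calls;*
2. *at most $g_0+|S|(1+\ln L)$ calls succeed;*
3. *each tree, apart from possibly its root, lies in a single piece.*

*Proof.* A failed call raises every label in its tree. Labels never decrease and never exceed $L$, which proves the first claim.

When a recursive call succeeds, its caller succeeds at once. So the successful calls form one nested chain per augmentation. In phase $j$, the levels along a chain decrease strictly from $j-1$, and the chain has at most $j$ calls. By Lemma 2, the number of successful calls is at most

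$$\sum_{j=1}^{L} j\,(g_{j-1}-g_j)\;\le\;\sum_{j=0}^{L-1}g_j\;\le\; g_0+|S|(1+\ln L).$$

Finally, only the root of $T$ can belong to $S$. Such a root lies in $A$ and so has at most one child. Thus $T\setminus S$ is empty or connected in $G-S$. ∎

**Finding tight arcs:** A *neighbor structure* stores a set $A'\subseteq A$, initially empty, under insertions and deletions. Given $b\in B$, it returns some neighbor of $b$ in $A'$ or reports that there is none. Let $\Phi\ge1$ bound its amortized time per operation.

**Lemma 4.** *Suppose $G$ has a neighbor structure and every piece has at most $r$ vertices, where $r\ge1$. Then $\mathrm{Improve}(S,L)$ takes time*

$$O\big(\Phi\cdot(nL+r g_0+r|S|\log 2L)\big).$$

*Proof.* Keep structures $\mathcal D_0,\dots,\mathcal D_{L+1}$, and store each $a\in A$ in $\mathcal D_{\ell(a)+w(a)}$. Take $a$ out when it enters a tree, and put it back, according to its current label, when that call returns.

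While a call of level $h$ is executing, the trees of its callers have labels above $h$. So the only vertices missing from $\mathcal D_h$ belong to its own tree $T$. Hence one query to $\mathcal D_h$ finds a tight arc leaving $T$ from a given $b\in T\cap B$, if one exists. For a vertex of $T\cap A$, we inspect its outgoing arc directly.

Process the vertices of $T$ in order of arrival, staying at $u$ until no tight arc from $u$ leaves $T$. No such arc can appear later in the call, since $M$ and $\ell(u)$ are fixed while the other labels and $T$ only grow. Each step thus finishes a vertex, adds a vertex to $T$, or starts a new tree. Each augmenting path lies in the trees of the calls that returned it, and can be assembled as a linked list.

Apart from $O(n+L)$ operations for initialization, the number of operations is therefore proportional to the total size of all trees. By Lemma 3, this is at most

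$$2nL+(r+1)\big(g_0+|S|(1+\ln L)\big).\qquad ∎$$

**The three runs:** Apply Lemmas 2 and 4 to the runs in (2). The initial gap is at most $n$, and each later run starts with the gap left by the previous one.

| Separator | Vertices per piece | Gap afterwards | Time divided by $\Phi$ |
|---|---|---|---|
| $A$ | $1$ | $\le n/\sqrt r$ | $O(n\sqrt r)$ |
| $S$ | $\le r$ | $\le\sqrt\omega$ | $O(n+n\sqrt\omega+r\cdot n/\sqrt r+r\omega\log n)$ |
| $\emptyset$ | $\le 2n$ | $0$ | $O(n+n\sqrt\omega)$ |

The final gap is 0, so the matching is maximum. Adding up the last column proves Theorem 2 below. Theorem 1 is the same count for adjacency lists. It is proved in Appendix A and is not used later.

**Theorem 1.** *Let $G$ be a bipartite graph given by adjacency lists. Given a separator $S\subseteq A$ of size $\omega$ whose pieces have at most $r$ vertices and $O(mr/n)$ edges each, a maximum matching can be computed in $O(m\sqrt r+m\sqrt\omega+\frac{mr\omega}{n}\log n)$ time after reading the input.*

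**Theorem 2.** *Let $G$ be a bipartite graph that has a neighbor structure with time $\Phi$ per operation. Given a separator $S\subseteq A$ of size $\omega$ whose pieces have at most $r$ vertices each, a maximum matching can be computed in $O(\Phi\cdot(n\sqrt r+n\sqrt\omega+r\omega\log n))$ time.*

**Relation to separator edges:** In [14], the input includes a set of separator edges with $\omega$ endpoints, whose removal leaves components of at most $r$ vertices. Let $S$ consist of those endpoints that lie in $A$. Then $|S|\le\omega$, and each of our pieces lies inside one of those components. The data structure assumed in [14] returns a neighbor of minimum edge weight, so it is in particular a neighbor structure. Our hypotheses therefore follow from theirs.

If $r$ is not supplied, one can repeatedly double the number $L$ of phases in the first run, abandoning an attempt after $CnL$ operations ($CmL$ for Theorem 1), where $C$ is a large constant. Every completed attempt is correct, and the total time changes by a constant factor.

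## 3 Applications

Disc graphs have a deterministic neighbor structure with $\Phi=O(\log^4 n)$. As in [14], one can find the nearest stored point and compare its distance with $\delta$. Chan's structure [6, Corollary 4.3] answers planar nearest neighbor queries in $O(\log^2 n)$ time, with $O(\log^4 n)$ amortized time per update. Appendix B gives an elementary substitute, so that Theorem 3 depends on no cited result.

### 3.1 δ-disc graph matching

**Theorem 3.** *For any $n$-point sets $A,B\subset\mathbb R^2$ and any $\delta>0$, a maximum matching of $G_\delta$ can be computed deterministically in $O(n^{4/3}k^{1/3}\log^5 n)$ time, where $k$ is the $\delta$-density of $A\cup B$.*

**Theorem 4.** *Let $k\ge1$. Suppose $A$ and $B$ are independent samples of $n$ points from two planar distributions, each of which gives probability at most $k/n$ to every disc of radius $\delta$. With high probability, a maximum matching of $G_\delta$ is computed in $\tilde O(n^{4/3}k^{1/3})$ time.*

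**Proof of Theorem 3:** Scale so that $\delta=1$. By sorting, compute the largest number $\kappa$ of input points in a *unit cell* $[i,i+1)\times[j,j+1)$ with $i,j\in\mathbb Z$. A unit cell fits in a disc of radius 1, so $1\le\kappa\le k$.

If $\kappa>\sqrt n$, apply Theorem 2 with $S=A$ and $r=1$. This takes $O(\Phi n^{3/2})$ time, and $n^{3/2}\le n^{4/3}k^{1/3}$. Otherwise, put

$$\theta=\lceil n^{1/3}\kappa^{-2/3}\rceil\le 2n^{1/3}\kappa^{-2/3}.$$

For $0\le i<\theta$, let $\mathbb G_i$ be the grid of lines $x=t$ and $y=t$ over all integers $t\equiv i\pmod\theta$. Let $S_i$ consist of the points of $A$ at distance at most 1 from a line of $\mathbb G_i$.

**Bounding $\omega$:** A coordinate is within distance 1 of at most three integers, so each point lies in at most six of the sets $S_i$. We can therefore list all these sets in $O(n)$ time. Take the smallest one as the separator $S=S_i$. Its size is

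$$\omega\le 6n/\theta\le6n^{2/3}\kappa^{2/3}.$$

**Bounding $r$:** A point of $A\setminus S$ lies in the same open cell of $\mathbb G_i$ as all its neighbors. So every piece with an edge lies in one such cell, which is covered by $\theta^2$ unit cells. We may take

$$r=\theta^2\kappa\le4n^{2/3}\kappa^{-1/3}.$$

Each of $n\sqrt r$, $n\sqrt\omega$ and $r\omega$ is now $O(n^{4/3}\kappa^{1/3})$, and Theorem 2 completes the proof. ∎

**Proof of Theorem 4:** Again let $\delta=1$, and condition on the position of one sample point. The number of other points in its unit cell is a sum of independent indicators with mean at most $2k$. By the Chernoff bound, it reaches a value $t\ge12k$ with probability at most $2^{-t}$. A union bound over the $2n$ points gives $\kappa=O(k+\log n)$ with high probability. A disc of radius 1 meets at most nine unit cells, so the $\delta$-density of the sample is also $O(k+\log n)$. Now apply Theorem 3. ∎

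### 3.2 Bottleneck distance

A *bottleneck matching* is a perfect matching of $A$ and $B$ whose longest edge is as short as possible. For independent uniform points in the unit square, Leighton and Shor [15] show that this length is at most $\delta^*=c\log^{3/4}n/\sqrt n$ with high probability, where $c$ is an absolute constant.

By the proof of Theorem 4, the $\delta^*$-density is $O(\log^{3/2}n)$ with high probability. In that case $G_{\delta^*}$ has $\tilde O(n)$ edges, and a grid of side $\delta^*$ lists them in $\tilde O(n)$ time. Sort their lengths, and binary search for the smallest length $\delta$ such that $G_\delta$ has a perfect matching. Density is monotone in $\delta$, so Theorem 3 performs each test in $\tilde O(n^{4/3})$ time.

**Theorem 5.** *If $A$ and $B$ are independent uniform samples of $n$ points from the unit square, then with high probability an exact bottleneck matching is computed in $\tilde O(n^{4/3})$ time.*

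The application to the Lévy-Prokhorov distance in [14] uses the matching algorithm only as a black box, and we do not repeat it.

## 4 Conclusion

The $\tilde O(n^{4/3}k^{1/3})$ bound follows from one labeling inequality and a count of failed and successful searches. Starting a new call at each separator vertex confines every tree to one piece and one label, so cycles of weight zero need no separate treatment. The analysis still charges a whole piece to every successful call. Can successful calls within a piece share their work in an equally simple way, and so reduce the term $r\omega$?

## A Proof of Theorem 1

Discard isolated vertices, so that at most $2m$ vertices remain. Consider a run of $\mathrm{Improve}(S,L)$ whose pieces have at most $\mu$ edges each. Process the vertices of each tree in the order used in Lemma 4, and split the neighbors of each $b\in B$ into two lists.

- **Neighbors in $S$** are scanned with a pointer that persists between calls. The pointer passes an arc only when that arc is not tight, and it is reset when $\ell(b)$ rises. This is correct because a non-tight arc out of $b$ cannot become tight while $\ell(b)$ is unchanged. Pointer moves cost $O(mL)$ in total. Each inspection that finds a tight arc starts a new call, and is charged to the root of that call.
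- **Neighbors outside $S$** are scanned afresh in each tree containing $b$. By Lemma 3, this costs $O(mL)$ over all failed calls and $O(\mu+1)$ per successful call.

The trees of failed calls have total size $O(mL)$, and each tree has at most $\mu+2$ vertices. Since $g_0,|S|\le m$, there are $O(mL)$ successful calls. The run therefore takes

$$O\big(mL+\mu(g_0+|S|\log 2L)\big)$$

time. In the three runs of (2), we may take $\mu=0$, $\mu=O(mr/n)$ and $\mu=m$, respectively. With the gaps from Section 2.3, their costs are

$$O(m\sqrt r),\qquad O\Big(m+m\sqrt\omega+\frac{mr}{n}\Big(\frac n{\sqrt r}+\omega\log n\Big)\Big),\qquad O(m+m\sqrt\omega).$$

Their sum is the claimed bound. ∎

## B An elementary neighbor structure for δ-disc graphs

The structure below is a slow but simple form of the envelope trees of [16]. The property of congruent arcs that it uses is well known; see [1, 8, 18]. Let $\delta=1$.

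**Points below the query:** First suppose that every stored point $a$ and every query $b$ satisfy $a_y\le b_y$. Define the *score* of $a$ at abscissa $t$ by

$$f_a(t)=\begin{cases}\big(0,\ a_y+\sqrt{1-(t-a_x)^2}\big)&\text{if }|t-a_x|\le1,\\[2pt] \big(-|t-a_x|,\ a_y\big)&\text{otherwise,}\end{cases}$$

and compare scores lexicographically. Then $a$ is adjacent to $b$ exactly when $f_a(b_x)\ge(0,b_y)$. It suffices to find a stored point of maximum score at $b_x$.

If $a_x\le a'_x$, then the set of $t$ with $f_{a'}(t)>f_a(t)$ is closed upwards. Indeed, when $a_x=a'_x$, the comparison does not depend on $t$. When $a_x<a'_x$, let $I=[a'_x-1,\,a_x+1]$, which is either empty or centered at the midpoint of $a_x$ and $a'_x$. Outside $I$, a point that is horizontally strictly nearer to $t$ has the higher score. On $I$, the second coordinate of $f_{a'}-f_a$ is nondecreasing, because $\sqrt{1-s^2}$ is concave. This proves the claim.

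Take a fixed balanced binary tree whose leaves are the points of $A$ in order of $x$-coordinate. Consider a node with stored points in both subtrees. The set of $t$ at which the right subtree has the higher maximum score is a union of intersections of upward-closed sets, so it is closed upwards. At this node, store the least abscissa of a point of $B$ in that set, or $+\infty$ if there is none.

At any abscissa of $B$, a stored point of maximum score in a subtree is now found by one descent, in $O(\log n)$ time. After an insertion or deletion, recompute the thresholds at the $O(\log n)$ ancestors of the leaf, from the bottom up. Each needs a binary search over the sorted abscissae of $B$, with two descents per comparison. An update thus takes $O(\log^3n)$ time. Points above the query are handled by reflection.

**Arbitrary queries:** Take a second fixed balanced tree on $A$, in order of $y$-coordinate. At each node, keep both of the preceding structures for the stored points in its subtree. For any query $b$, the leaves split into $O(\log n)$ subtrees, each lying entirely weakly below or entirely above $b$. Each point belongs to $O(\log n)$ subtrees. Hence a query takes $O(\log^2n)$ time and an update takes $O(\log^4n)$ time.

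The coordinates are sorted once for all instances of the structure. Tree nodes are allocated when first used, so an empty instance is created in constant time. This gives $\Phi=O(\log^4n)$. ∎
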